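# Sharp Tail and Diversity Exponents for Limit Theory in Large Models of Network Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove mixing bounds and a central limit theorem for the statistics of one large, strategically formed network. As in Leung (2015), disjoint groups of nodes have independent primitives, unconnected groups do not coordinate, and externalities may involve entire network components. Nodes lie in $\mathbb R^d$, and a link of length $r$ is feasible with probability $O(r^{-s})$, where $s>2d$. We replace Leung's diversity assumption with the condition that, at one large scale, paths of feasible links rarely cross an annulus. This condition is necessary and sufficient for mixing to hold in all models with the given feasible links, and it delivers mixing rates with optimal exponents. Statistics with $p$ bounded moments and nondegenerate variance are then asymptotically normal if $(s-d)(1-2/p)>d$, and need not be otherwise. If fixed positions of bounded density have gaps of order $r^b$ at scale $r$, the condition holds when $b(s-d)>d$, whereas Leung requires $b(s-d)>4d$ and $s>5d$. For $d\geqslant2$ and $b(s-d)<d$, even the law of large numbers can fail. The central limit theorem extends to local externalities with decentralized selection and, under further moment conditions, to i.i.d. positions, where Leung and Moon (2026) require exponential tails.

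**JEL Codes:** C31, C57, D85

**Keywords:** network formation, multiple equilibria, random fields, mixing, long-range percolation

## 1 Introduction

We determine how much homophily and diversity are needed for limit theory when the data consist of one large network. The model is

$$G_{ij}=1\quad\text{if and only if}\quad V_{ij}\big(\delta_{ij},\mathcal E^n_{ij}(G,W),Z_{ij};\theta_0\big)\geqslant0. \tag{1}$$

Here $G$ is the network, $W$ collects the primitives, $\|\delta_{ij}\|$ is the distance between the positions of $i$ and $j$ in $\mathbb R^d$, and $Z_{ij}$ contains their exogenous attributes. The term $\mathcal E^n_{ij}$ captures externalities. These make links dependent and generally produce multiple equilibria.

Leung (2015) shows that node statistics in this model form an $\alpha$-mixing random field, and he deduces a central limit theorem. His result allows externalities of any strength that depend on whole network components. It has two costs. First, the probability that a link of length $r$ is feasible must be $O(r^{-s})$ with $s>5d$. Second, positions must be *diverse*: at each scale $r$ they must split into groups separated by a growing gap $\gamma(r)$. For $\gamma(r)=r^b$ and tails of order $r^{-s}$, his condition is $b(s-d)>4d$. Diversity excludes evenly spread populations, including lattices and Poisson samples.

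We replace diversity with a condition at a single scale: paths of feasible links should rarely cross an annulus of one given large radius. We keep Leung's independence and no-coordination assumptions and require only $s>2d$. There are three conclusions.

First, the single-scale condition characterizes mixing (Theorem 1). If it holds, the dependence between a ball of radius $r$ and everything at distance $r$ from it is $O(r^{2d-s})$. The dependence between two nodes at distance $r$ is $O(r^{d-s}\log^3r)$. Both exponents are optimal. If the condition fails, some model with the same feasible links is not mixing.

Second, under this condition, statistics with $p$ bounded moments and nondegenerate variance are asymptotically normal when $(s-d)(1-2/p)>d$ (Theorem 2). This inequality cannot be relaxed, even to an equality. For bounded statistics it reads $s>2d$.

Third, the critical diversity exponent is $b=d/(s-d)$, a quarter of the value in Leung's condition. For fixed positions of bounded density, any larger exponent implies the single-scale condition. For any smaller exponent and $d\geqslant2$, we construct a model in which the share of nodes with a link fails to concentrate (Theorem 4).

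**Related literature.** Boucher and Mourifié (2017) introduced random-field methods for this model. Leung (2019) and Leung and Moon (2026) dispense with diversity by restricting externalities to immediate neighbors and limiting their strength. The latter paper has the closest central limit theorem. It assumes i.i.d. positions, exponentially decaying link probabilities, statistics of bounded path radius, decentralized selection, and a subcritical branching condition. Its abstract theorem needs a stabilization radius with stretched-exponential tails. We borrow their notion of robust links so that our assumptions cover their type of model as well as that of Leung (2015). Theorem 3 treats i.i.d. positions and allows polynomial tails, component externalities, and statistics of whole components. Kuersteiner (2019), Menzel (2021), and Gao and Li (2026) take different approaches, which we do not nest.

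The proofs draw on percolation theory. The passage from one scale to all scales in Lemma A.1 is the argument of Gouéré (2008), developed for general spatial graphs by Jacob, Jahnel and Lüchtrath (2024). It gives the rate $r^{2d-s}$, which is summable over $\mathbb Z^d$ only if $s>3d$. To reach the sharp threshold we prove a two-point estimate, Lemma A.2, using only independence across disjoint regions. Jacob, Kerriou, Linker and Mörters (2025) obtain related one-point estimates for a specific weighted model. Last, Nestmann and Schulte (2021) and Can and Trinh (2022) prove central limit theorems for functionals of random connection models without strategic interactions.

Section 2 gives the assumptions and limit theorems, Section 3 shows that they are sharp, and Section 4 concludes. Proofs are in the appendices.

**Notation.** We use the supremum norm, and $B(x,r)$ is a closed ball. A *region* is a Borel subset of $\mathbb R^d$, and a *cell* is a set $Q_x=x+[0,1)^d$ with $x\in\mathbb Z^d$. A node is in a region if its position is. The length of a link is the distance between its endpoints. Constants $C,c>0$ may change between lines but never depend on $n$, locations, or radii.

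## 2 Asymptotics for Network Statistics

For each $n$ there is a finite, possibly random, set of nodes. Node $i$ has position $\rho_i$ and attributes $X_i$. Each pair has a shock $\zeta_{ij}$, and $Z_{ij}=(X_i,X_j,\zeta_{ij})$. Each set of nodes $S$ may also have a signal $\nu_S$ used in equilibrium selection. Positions and distributions may vary with $n$.

Let $W_S$ collect the labels, positions, attributes, shocks, and signals involving only nodes of $S$. For a region $U$, let $W(U)$ be the same collection for the nodes in $U$.

**Assumption 1 (Independence).** *For every $n$ and all disjoint regions $U,U'$, $W(U)$ and $W(U')$ are independent.*

For fixed positions and independent signals, this follows from Assumption 1 of Leung (2015). Shocks of pairs that share a node may be dependent. The assumption also holds for Poisson positions with independent attributes and shocks, if nodes are labeled by their positions.

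Node $i$ has a real-valued statistic $\psi^n_i$. For a region $A$, let $\mathcal F_A$ be generated by the nodes in $A$, their positions, and their statistics. Define

$$\alpha_n(A,A')=\sup\{|\mathbf P(H\cap H')-\mathbf P(H)\mathbf P(H')|:H\in\mathcal F_A,\ H'\in\mathcal F_{A'}\}.$$

Let $\beta_n(A,A')\geqslant\alpha_n(A,A')$ be the total variation distance between the joint law of the two collections and the product of their laws.

### 2.1 Latent Index

Let $E$ be the range of the endogenous factors. A link is *feasible* if

$$M_{ij}:=\mathbf 1\Big\{\sup_{\mathcal E\in E}V_{ij}(\delta_{ij},\mathcal E,Z_{ij};\theta_0)\geqslant0\Big\}=1.$$

For directed networks, take the maximum over both directions. Every equilibrium is a subnetwork of $M$.

**Assumption 2 (Homophily and Tails).** *There exist $C_0<\infty$ and $s>2d$ such that, for all $n$ and distinct $x,y\in\mathbb Z^d$,*

$$\mathbf P(\text{a feasible link joins }Q_x\text{ and }Q_y)\leqslant C_0\|x-y\|^{-s}. \tag{2}$$

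We also fix a subnetwork $D\subseteq M$, with $D_{ij}$ a function of $W_{\{i,j\}}$. It consists of the links along which dependence can propagate. In the leading case $D=M$.

### 2.2 Diversity

Let $\mathsf H(x,r)$ be the event that a path of $D$ with all nodes in $B(x,3r)$ joins $B(x,r)$ to the complement of $B(x,2r)$. Set

$$q(r)=\sup_{n,x}\mathbf P(\mathsf H(x,r)),\qquad \epsilon_d=\tfrac12\,24^{-2d}.$$

Let $r_*=r_*(C_0,s,d)$ be the constant defined in the proof of Lemma A.1.

**Assumption 3 (Single Scale).** *$q(r_0)\leqslant\epsilon_d$ for some $r_0\geqslant r_*$.*

Call fixed positions *$\gamma$-diverse* if, whenever $\rho_i\neq\rho_j$, every sequence of nodes from $i$ to $j$ has a step of length at least $\gamma(\|\delta_{ij}\|)$. This follows from Leung's Assumption 6(a), since the sequence must leave his set $\Gamma_{ij}$. For nondecreasing $\gamma$ the converse holds: take $\Gamma_{ij}$ to be the nodes reachable from $i$ by shorter steps.

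**Proposition 2.1.** *Under Assumption 2, each of the following implies $q(r)\to0$, and hence Assumption 3.*

*(a) Positions are fixed and $\gamma$-diverse, the number of nodes per cell is bounded, and $r^d\sup_{t\geqslant r}T(\gamma(t))\to0$, where*
$$T(g)=\sup_{n,i}\sum_{j:\|\delta_{ij}\|\geqslant g}\mathbf P(M_{ij}=1).$$
*The limit condition holds if $\gamma(r)=cr^b$ and $b(s-d)>d$.*

*(b) For some $k>d(s-d)/(s-2d)$, the probability that a path of $D$ with $m$ links starts in $Q_x$ is $O(m^{-k})$, uniformly in $n$ and $x$.*

Part (b) needs no gaps between positions. It holds under the branching-process bounds used by Leung and Moon (2026), and also beyond them. For example, suppose $D$ joins all points of a planar Poisson process within a fixed Euclidean distance. A branching bound requires mean degree below one. Component sizes, however, have exponential tails at every intensity below the percolation threshold (Penrose, 2003, Chapter 10), where the mean degree is numerically about 4.5.

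### 2.3 Selection Mechanism

Fix an integer $K\geqslant0$. A *chain* is a path of $M$ with at most $K$ links outside $D$. Subpaths and reversals of chains are chains. Let $J_i$ consist of $i$ and all nodes reachable from $i$ by a chain.

**Assumption 4 (No Coordination).** *There are measurable functions $f_n$ with $\psi^n_i=f_n(i,W_{J_i})$ for all $i$, almost surely.*

With $D=M$, this lets each component of $M$ select its equilibrium in any way that uses only its own primitives and signals.

**Proposition 2.2.** *Assumptions 1–5 and 7 of Leung (2015) imply our Assumptions 1, 2, and 4 for his node statistics, with $D=M$ and some $s>5d$. Adding his Assumption 6 gives our Assumption 3.*

We read his assumptions as his proofs do: $i\in\Gamma_{ij}$, $\gamma(r)\to\infty$, and the signals $\nu_S$ are attached to sets of nodes, mutually independent, and independent of attributes.

**Example 1 (Local Externalities).** Following Leung and Moon (2026), call a link *robust* if it forms for every $\mathcal E\in E$, and let $D$ consist of the other feasible links. Let $C_j^+$ be the $D$-component of $j$ together with the robust neighbors of its members. Suppose selection is decentralized, in that the links of $j$ are a function of $W_{C^+_j}$. Suppose also that $\psi_i^n$ depends only on the nodes within $K_0$ links of $i$ in $G$, their primitives, and the links among them. For each such node $j$, erasing loops shows that $C_j^+\subseteq J_i$ when $K=K_0+1$. Hence Assumption 4 holds. Assumption 3 then restricts only $D$, so $G$ may have a giant component.

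### 2.4 Main Results

Let $N_r(A)$ be the least number of balls of radius $r$ that cover $A$.

**Theorem 1.** *Maintain Assumptions 1 and 2.*

*(a) Suppose Assumptions 3 and 4 hold. For all $n$ and all regions $A,A'$ at distance at least $r\geqslant2$,*
$$\beta_n(A,A')\leqslant C\,N_r(A)\,r^{-(s-2d)}. \tag{3}$$
*If, in addition, each of $A,A'$ lies in a ball of radius one, then*
$$\alpha_n(A,A')\leqslant C\,r^{-(s-d)}\log^3r. \tag{4}$$

*(b) Suppose $D=M$ and Assumption 3 fails. Then some model with the same feasible links, satisfying Assumptions 1, 2, and 4, has*
$$\sup_{n,x}\alpha_n\big(B(x,r),\,B(x,3r)\setminus B(x,2r)\big)\geqslant\epsilon_d/4\quad\text{for all }r\geqslant r_*.$$

Under Leung's assumptions, (3) gives his Theorem 1 with $\beta$ in place of $\alpha$ and a covering number in place of the number of nodes. Part (b) is incompatible with his definition of mixing, because for his positions both regions contain $O(r^d)$ nodes. So no weaker restriction on the feasible links can replace his diversity assumption.

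The intuition for (4) is that dependence between two nodes requires chains that cross every intermediate scale around both of them. Adjacent links in a chain may be strongly dependent, as when they meet at a hub. We extract from the chains a list of crossings in which alternate members occupy disjoint regions, and apply Assumption 1 to each half of the list.

Let $\Psi_x=\sum_{i:\rho_i\in Q_x}\psi^n_i$, $S_n=\sum_i\psi_i^n$, and $\sigma_n^2=\operatorname{Var}(S_n)$.

**Theorem 2.** *Suppose Assumptions 1–4 hold and the nodes lie in a nonrandom set of $O(n)$ cells. Suppose $\sup_{n,x}\|\Psi_x\|_p<\infty$ for some $p\in(2,\infty]$ with*
$$(s-d)(1-2/p)>d. \tag{5}$$
*Then $\sigma_n^2=O(n)$. If $\liminf\sigma_n^2/n>0$, then $(S_n-\mathbf ES_n)/\sigma_n\xrightarrow{d}N(0,1)$.*

After dividing by his scaling constant, Leung's Theorem 2 uses $p=3$, for which (5) reads $s>4d$.

We next allow exactly $n$ sampled positions. Let $\rho_i=n^{1/d}\tilde\rho_i$, where the pairs $(\tilde\rho_i,X_i)$ are i.i.d. from a fixed law and $\tilde\rho_i$ has a bounded density with bounded support. Shocks are i.i.d. and independent of these pairs. Signals are included in attributes, and $M$, $D$, and $f_n$ ignore labels.

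The *Poisson version* has the same scaling and functions but a Poisson$(n)$ number of nodes. Write $\Psi_x^r$ for the value of $\Psi_x$ computed from $f_n$ after deleting all nodes outside $B(x,r)$.

**Theorem 3.** *Suppose the Poisson version satisfies the hypotheses of Theorem 2, apart from nondegeneracy. Suppose the $n$-node model satisfies Assumption 4 and the same moment bound. Assume also that, in the Poisson version, either (i) Assumption 2 holds for every $s$, or (ii) $\sup_{n,x,r\geqslant1}\|\Psi^r_x\|_p<\infty$. Then the conclusions of Theorem 2 hold for the $n$-node model.*

If $f_n$ is uniformly bounded, the moment conditions hold for every finite $p$, so $s>2d$ suffices. With exponential tails, case (i) applies and any $p>2$ suffices.

## 3 Sharpness

The examples in this section have distinct fixed positions in $\mathbb Z^d$ and $D=M$. They are defined along an infinite sequence of $n$, and they satisfy Assumptions 1 and 4 and inequality (2).

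**Proposition 3.1.** *Each of the following occurs in some such model with $q(r)\to0$.*

*(a) Given $s>2d$, $\sup_n\alpha_n(B(0,r),B(0,2r)^c)\geqslant cr^{-(s-2d)}$ for all $r\geqslant1$.*

*(b) Given $s>2d$, for every integer $r\geqslant1$ there are $n$ and nodes $i,j$ at distance $r$ with $\alpha_n(\{\rho_i\},\{\rho_j\})\geqslant cr^{-(s-d)}$.*

*(c) Given $s>d$ and $p\in(2,\infty]$ violating (5), we have $\|\psi^n_i\|_p\leqslant1$ and $\liminf\sigma_n^2/n>0$, but $(S_n-\mathbf ES_n)/\sigma_n$ has a non-normal limit.*

For diversity, consider the game

$$V_{ij}=\min\{\zeta_{ij}-\|\delta_{ij}\|,\ \mathcal E_{ij}-1\}, \tag{6}$$

where $\mathcal E_{ij}$ indicates that $i$ or $j$ has a link other than $ij$. The shocks are i.i.d. with $\mathbf P(\zeta_{ij}\geqslant r)=\min\{1,(w/r)^s\}$. A component of $M$ with at least three nodes has two equilibria: all of its feasible links form, or none do. Smaller components form no links. Let components choose by independent fair coins.

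**Theorem 4.** *Let $d\geqslant2$, $s>2d$, and $0<b<d/(s-d)$. There exist $c,w>0$ and, for infinitely many $n$, sets of $n$ positions in $\mathbb Z^d$ with the following properties. The positions are $\gamma$-diverse for $\gamma(r)=cr^b$, and in game (6) the share of nodes with at least one link has variance at least $1/32$.*

The construction makes the groups at every scale into thin, folded strands that run alongside each other. Neighboring groups are then close throughout their volume, which compensates for the gap between them.

## 4 Conclusion

With independent primitives and no coordination across components of the feasible network, mixing is decided by a crossing probability at one scale whenever $s>2d$. The exponents in the resulting mixing rates, the tail–moment tradeoff (5), and, for $d\geqslant2$, the diversity exponent are all optimal. We have not settled the boundary case $b(s-d)=d$ or the best power of the logarithm in (4). Our necessity results concern the class of models with $D=M$. Particular selection rules may permit weaker conditions.

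## A Appendix: Additional Results

Throughout the appendices,
$$\kappa=s-d,\qquad\eta=s-2d=\kappa-d.$$
Summing (2) over cells gives, for $r,t,t'\geqslant1$,

$$\mathbf P\big(\text{a feasible link of length}\geqslant r\text{ has an endpoint in }B(x,t)\big)\leqslant Ct^dr^{-\kappa}, \tag{7}$$

$$\mathbf P\big(\text{a feasible link of length}\geqslant r\text{ joins }B(x,t)\text{ and }B(y,t')\big)\leqslant C(tt')^dr^{-s}. \tag{8}$$

This appendix maintains Assumptions 1–3. By induction, the primitives of finitely many disjoint regions are mutually independent.

**Lemma A.1.** *For $R\geqslant1$, the probability that some chain starts in $B(x,4R)$ and ends at distance at least $R$ from its start is at most $CR^{-\eta}$.*

**Proof.** Suppose a path of $D$ has links shorter than $r$, starts in $B(y,r)$, and ends more than $3r$ from its start. Stopping it when it first leaves $B(y,2r)$ shows that $\mathsf H(y,r)$ occurs.

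Cover $B(x,24r)$ by $24^d$ balls of radius $r$. A path realizing $\mathsf H(x,8r)$ has endpoints more than $8r$ apart. If its links are shorter than $r$, the observation applies at both ends. It gives $\mathsf H(y,r)\cap\mathsf H(y',r)$ for two centers more than $6r$ apart, and these events are independent. By (7),

$$q(8r)\leqslant24^{2d}q(r)^2+C_1r^{-\eta},\qquad r\geqslant1,$$

with $C_1=C_1(C_0,s,d)$. Define $r_*=\max\{1,(4\cdot24^{2d}C_1)^{1/\eta}\}$.

The numbers $a_k=24^{2d}q(8^kr_0)$ satisfy $a_0\leqslant1/2$ and $a_{k+1}\leqslant a_k^2+8^{-k\eta}/4$. Thus $a_k\leqslant1/2$ for all $k$, and then $a_k\to0$. Once $a_k\leqslant8^{-\eta}/2$, we have $8^{(k+1)\eta}a_{k+1}\leqslant\frac12 8^{k\eta}a_k+C$. Hence $q(8^kr_0)\leqslant C8^{-k\eta}$.

We may assume $R>(4K+3)r_0$. Let $r$ be the largest number $8^kr_0$ with $(4K+3)r<R$. Stop the chain when it first reaches distance $R$ from its start, so that all its nodes but the last lie in $B(x,5R)$. By (7), outside an event of probability $CR^{-\eta}$, its links are shorter than $r$. Deleting its links outside $D$ leaves at most $K+1$ paths, one of which has endpoints more than $3r$ apart. So $\mathsf H(y,r)$ occurs for one of boundedly many centers $y$. ∎

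The *level* of node $i$ around $x$ is the least integer $k\geqslant0$ with $\|\rho_i-x\|\leqslant2^k$. An integer interval $[k,l]$ with $l\geqslant k+2$ is *open* if either

- a feasible link joins a node of level $k$ to a node of level $l$, or
- $l=k+2$ and a chain whose nodes have levels in $[k,l]$ does so.

We call this link or chain a *witness*. Its endpoints are more than $2^{l-2}$ apart. By (7) and Lemma A.1, $[k,l]$ is open with probability at most $C2^{dk-\kappa l}$. Summing,

$$\mathbf P(\text{some open interval has left end}\leqslant k+2\text{ and right end}\geqslant l)\leqslant C2^{dk-\kappa l}. \tag{9}$$

A level is *covered* if it lies in an open interval. We will use the following fact:

$$\text{if a chain visits levels below and above }u,\text{ then }u\text{ is covered.} \tag{10}$$

To see this, take a subchain with endpoints on opposite sides of $u$ and all other nodes at level $u$. It is a witness if it is a single link or its endpoints have levels $u-1$ and $u+1$. Otherwise one of its two end links is a witness.

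For $0\leqslant h\leqslant L$, let $\mathsf A_x(h,L)$ be the event that, for every integer $t\in[h,L]$, at least one of $t+1$ and $t+2$ is covered around $x$.

**Lemma A.2.** *Let $L\geqslant1$.*

*(a) $\mathbf P(\mathsf A_x(0,L))\leqslant CL\,2^{-L\kappa^2/s}$.*

*(b) If $\|x-y\|>2^{L+5}$, then $\mathbf P(\mathsf A_x(0,L)\cap\mathsf A_y(h,L))\leqslant CL^2\,2^{-\kappa L}\,2^{hd\kappa/s}$.*

**Proof.** *Step 1: a greedy sequence.* On $\mathsf A_x(h,L)$, set $l_{-1}=-3$ and $l_0=h$. For $j\geqslant0$, while $l_j\leqslant L$, let $l_{j+1}$ be the largest right end of an open interval with left end at most $l_j+2$. Then $l_{j+1}>l_j$. Let $m$ be the last index with $l_m\leqslant L$. By maximality, for $1\leqslant j\leqslant m+1$, an interval attaining $l_j$ has left end greater than $l_{j-2}+2$.

Fix a possible value of $(l_0,\dots,l_m)$. For $1\leqslant j\leqslant m$ define

$$\mathsf O_j=\{[k,l_j]\text{ is open for some }k\in(l_{j-2}+2,\ l_{j-1}+2]\}.$$

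These events all occur when the greedy sequence takes the fixed value. Event $\mathsf O_j$ depends only on nodes with levels in $(l_{j-2}+2,l_j]$. By (9), $\mathbf P(\mathsf O_j)\leqslant C2^{dl_{j-1}-\kappa l_j}$. Put $U_j=B(x,2^{l_j+2})$ for $j\geqslant0$, and $U_{-1}=\varnothing$.

*Step 2: alternating weights.* Consider a list of events in which any two nonconsecutive members depend on disjoint regions. The probability that all occur is bounded by the product over the odd members, and also by the product over the even members. It is therefore bounded by a weighted geometric mean of the two products. We use the weights $\kappa/s$ and $d/s$, which sum to one.

Let $\omega_1,\dots,\omega_{m+1}$ alternate between these values, with $\omega_{m+1}$ prescribed. We claim

$$\sum_{m\geqslant0}\ \sum_{h=l_0<\dots<l_m\leqslant L}2^{dl_m\omega_{m+1}}\prod_{j=1}^m\big(C2^{dl_{j-1}-\kappa l_j}\big)^{\omega_j}\leqslant C'L\,2^{hd\kappa/s}. \tag{11}$$

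The power of $2^{l_0}$ in a summand is $d\omega_1\leqslant d\kappa/s$. For $j\geqslant1$, the power of $2^{l_j}$ is $d\omega_{j+1}-\kappa\omega_j$, which alternates between $0$ and $(d^2-\kappa^2)/s=-\eta$. Since the $l_j$ increase, the summand is at most
$$2^{hd\kappa/s}\,C^m\prod_{j=1}^{m-1}2^{-\eta l_j/2}.$$
There are at most $L$ choices of $l_m$, and $\prod_{l\geqslant1}(1+C2^{-\eta l/2})<\infty$. This proves (11).

*Step 3: part (a).* Let $\mathsf Z$ be the event that some interval with left end at most $l_m+2$ and right end above $L$ has a witness outside $U_{m-1}$. It occurs by Step 1, and $\mathbf P(\mathsf Z)\leqslant C2^{dl_m-\kappa L}$. Apply Step 2 to $\mathsf O_1,\dots,\mathsf O_m,\mathsf Z$, with weight $\kappa/s$ on $\mathsf Z$, and sum using (11).

*Step 4: part (b).* Run Step 1 around $x$ from $0$ and around $y$ from $h$, marking the objects for $y$ with primes. No feasible link joins $U_{m-1}$ to $U'_{m'}$, since such a link would force $l_m>L$. Likewise, none joins $U'_{m'-1}$ to $U_m$. There are two cases.

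In the first case, a feasible link joins $U_m$ to $U'_{m'}$. Then the event $\mathsf Z_0$ that a feasible link joins $U_m\setminus U_{m-1}$ to $U'_{m'}\setminus U'_{m'-1}$ occurs. By (8), $\mathbf P(\mathsf Z_0)\leqslant C2^{d(l_m+l'_{m'})-sL}$. Step 2 applies to
$$\mathsf O_1,\dots,\mathsf O_m,\ \mathsf Z_0,\ \mathsf O'_{m'},\dots,\mathsf O'_1.$$
Giving $\mathsf Z_0$ weight $\kappa/s$ produces the factor $2^{-\kappa L}$.

In the second case there is no such link. A witness of the interval attaining $l_{m+1}$ is either a link with an endpoint in $U_m$ or a chain inside $B(x,2^{L+4})$. So it avoids $U'_{m'}$, and by Step 1 it avoids $U_{m-1}$. Define $\mathsf Z_1$ as we defined $\mathsf Z$, but with the witness outside $U_{m-1}\cup U'_{m'}$. Define $\mathsf Z_1'$ symmetrically. Step 2 applies to
$$\mathsf O_1,\dots,\mathsf O_m,\ \mathsf Z_1,\ \mathsf Z'_1,\ \mathsf O'_{m'},\dots,\mathsf O'_1.$$
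The two middle events have probabilities at most $C2^{dl_m-\kappa L}$ and $C2^{dl'_{m'}-\kappa L}$. Giving them weights $\kappa/s$ and $d/s$ again produces $2^{-\kappa L}$.

In either case, summing over both sequences using (11) proves (b). ∎

## B Appendix: Proofs of Main Results

**Proof of Proposition 2.1.** (a) Fix $n$, and let $g$ be the minimum of $\gamma(\|\delta_{ij}\|)$ over pairs more than $r$ apart. A path realizing $\mathsf H(x,r)$ has a link of length at least $g$. A union bound over the nodes in $B(x,3r)$ gives $q(r)\leqslant Cr^d\sup_{t\geqslant r}T(\gamma(t))$. The last claim follows from $T(g)\leqslant Cg^{-\kappa}$ for $g\geqslant1$.

(b) Such a path has at least $m$ links or a link longer than $r/m$. By (7), $q(r)\leqslant Cr^d\big(m^{-k}+(r/m)^{-\kappa}\big)$. Take $m=\lceil r^a\rceil$ with $d/k<a<\eta/\kappa$. ∎

**Proof of Proposition 2.2.** Assumption 1 is immediate. By Leung's Assumption 4(b), a sufficiently long link is feasible only if $Z_{ij}\notin\mathcal C(\|\delta_{ij}\|)$. His sets $\mathcal C(\cdot)$ are nondecreasing, so his Assumption 4(a) gives

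$$\mathbf P(M_{ij}=1)\leqslant3\min\{\tau(g),\tau(\|\delta_{ij}\|)\}\quad\text{for large }g\leqslant\|\delta_{ij}\|, \tag{12}$$

where $\tau(r)=O(r^{-5d-\varphi})$. His Assumption 5 bounds the number of nodes per cell, so Assumption 2 holds with $s=5d+\varphi$.

By his component externalities assumption, the equilibrium conditions for $G\subseteq M$ separate across the components of $M$. The nonempty equilibrium set is thus a product, with each factor determined by the primitives of one component. The isolated societies inside that component are determined by the same primitives. By his Assumption 7(c), so are their selected subnetworks, once signals are included. His statistic $\psi_i^n$ depends only on the $G$-component of $i$, which lies in $J_i$. This gives Assumption 4.

Finally, bounding the minimum in (12) by the geometric mean gives $T(g)\leqslant C\tau(g)^{1/2}$ for large $g$. His Assumption 6(b) then gives $T(\gamma(r))=O(r^{-2d})$, and Proposition 2.1(a) applies. ∎

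For regions $A\subseteq U$, let $Y(A;U)=W_J$, where $J$ consists of the nodes in $A$ and those reachable from them by chains inside $U$. Put $Y(A)=Y(A;\mathbb R^d)$. Then $Y(A;U)$ is a function of $W(U)$ and also a function of $Y(A)$. It equals $Y(A)$ unless a chain from $A$ leaves $U$. Under Assumption 4, $\mathcal F_A\subseteq\sigma(Y(A))$.

**Proof of Theorem 1.** We prove (3) and (4) for the larger $\sigma$-algebras generated by $Y(A)$ and $Y(A')$.

*Bound (3).* Let $U$ be the set of points within distance $r/2$ of $A$. The variables $Y(A;U)$ and $Y(A';U^c)$ are independent. They equal $Y(A)$ and $Y(A')$ unless some chain starts in $U$ and ends at least $r/2$ away. By Lemma A.1, this has probability at most $CN_r(A)r^{-\eta}$. The coefficient $\beta$ is at most three times that probability.

*Bound (4).* We may take $A=B(x,1)$ and $A'=B(y,1)$, with $2^{L+5}<\|x-y\|\leqslant2^{L+6}$ and $L\geqslant1$. Let $F=f(Y(A))$ and $F'=f'(Y(A'))$, where $f,f'$ take values in $[0,1]$. Put $F_l=f(Y(A;B(x,2^l)))$, and define $F'_l$ similarly. Since $F_{L+1}$ and $F'_{L+1}$ are independent,

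$$\operatorname{Cov}(F,F')=\operatorname{Cov}(F,F'_{L+1})+\operatorname{Cov}(F_{L+1},F')+\operatorname{Cov}(F-F_{L+1},F'-F'_{L+1}). \tag{13}$$

We use the elementary bound

$$|\operatorname{Cov}(\Delta,\Delta')|\leqslant\mathbf P(\mathsf E\cap\mathsf E')+\mathbf P(\mathsf E)\mathbf P(\mathsf E')\quad\text{if }|\Delta|\leqslant\mathbf 1_{\mathsf E},\ |\Delta'|\leqslant\mathbf 1_{\mathsf E'}. \tag{14}$$

By (10), $F\neq F_{L+1}$ implies $\mathsf A_x(0,L)$, and similarly for $y$. Since $2\kappa>s$, Lemma A.2 bounds the last term of (13) by $CL^22^{-\kappa L}$.

For the first term, set $F'_{-1}=0$ and $F^{(l)}=f(Y(A;B(y,2^l)^c))$. The latter is independent of $F'_l-F'_{l-1}$, so
$$\operatorname{Cov}(F,F'_{L+1})=\sum_{l=0}^{L+1}\operatorname{Cov}\big(F-F^{(l)},\,F'_l-F'_{l-1}\big).$$
The first difference vanishes outside the event $\mathsf E_l$ that a chain joins $A$ to $B(y,2^l)$. The second vanishes outside the event $\mathsf E'_l$ that a chain from $A'$ reaches level $l$ around $y$, where $\mathsf E_0'$ is the sure event.

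By (10), $\mathsf E_l$ implies $\mathsf A_x(0,L)$ and covers levels $l+1,\dots,L+2$ around $y$. Likewise $\mathsf E'_l$ covers levels $1,\dots,l-1$ around $y$. Therefore

$$\mathsf E_l\cap\mathsf E'_l\subseteq\mathsf A_x(0,L)\cap\mathsf A_y(0,L),\qquad \mathsf E_l\subseteq\mathsf A_x(0,L)\cap\mathsf A_y(\max\{l-1,0\},L),$$

and $\mathsf E'_l\subseteq\mathsf A_y(0,l-2)$ for $l\geqslant3$. By (14) and Lemma A.2,
$$|\operatorname{Cov}(F,F'_{L+1})|\leqslant CL^22^{-\kappa L}\sum_{l=0}^{L+1}\Big(1+(l+1)2^{l(d\kappa-\kappa^2)/s}\Big)\leqslant CL^32^{-\kappa L}.$$
The second term of (13) is symmetric, which proves (4).

*Part (b).* Replace $V_{ij}$ by its supremum over $E$, so that $G=M$. Give each node an independent fair sign as an extra attribute, and give each component the sign of its first node in a fixed ordering. This is the random coloring of Häggström (2001). Let $\psi_i^n$ be a real code for the labels, positions, and sign of $i$'s component.

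Consider the event that some component meets both $A$ and $A'$, and the first such component has a positive sign. It belongs to both $\mathcal F_A$ and $\mathcal F_{A'}$. Its probability $\pi\leqslant1/2$ is half the probability that $M$ connects the regions. Hence

$$\alpha_n(A,A')\geqslant\pi(1-\pi)\geqslant\tfrac14\mathbf P(M\text{ connects }A\text{ and }A'). \tag{15}$$

If Assumption 3 fails, then $q(r)>\epsilon_d$ for all $r\geqslant r_*$, and (b) follows. ∎

For a square-integrable variable $T$, let $\mathfrak d(T)$ be the Wasserstein-2 distance from its law to the set of centered normal laws, including the point mass at zero. Note that $|\mathfrak d(T)-\mathfrak d(T')|\leqslant\|T-T'\|_2$. Write $[z]_t=\max\{-t,\min\{z,t\}\}$.

**Proof of Theorem 2.** We allow $\Psi_x=g_x(Y(Q_x))$ for arbitrary measurable $g_x$, subject to the moment bound. It suffices to show that $\sigma_n^2=O(n)$ and $\mathfrak d(n^{-1/2}(S_n-\mathbf ES_n))\to0$.

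Since (5) is strict, we may take $p$ finite and choose $p'\in(2,p)$ that also satisfies (5). Davydov's (1968) inequality states that $|\operatorname{Cov}(\xi,\xi')|\leqslant C\alpha^{1-2/p'}\|\xi\|_{p'}\|\xi'\|_{p'}$, where $\alpha$ is the mixing coefficient of the two variables. With (4), it gives

$$\operatorname{Var}\Big(\sum_{x\in\mathcal X}\xi_x\Big)\leqslant C|\mathcal X|\max_x\|\xi_x\|_{p'}^2 \tag{16}$$

whenever each $\xi_x$ is a function of $Y(Q_x)$. In particular, $\sigma_n^2=O(n)$.

Fix $t,r\geqslant1$ and let $\bar\Psi_x=[g_x(Y(Q_x;B(x,r)))]_t$. By Lemma A.1,
$$\|\Psi_x-\bar\Psi_x\|_{p'}\leqslant Ct^{1-p/p'}+Ct\,r^{-\eta/p'}.$$
This is arbitrarily small, uniformly in $n$ and $x$, if first $t$ and then $r$ is large. The difference is a function of $Y(Q_x)$, so by (16) it suffices to treat $\sum_x\bar\Psi_x$.

These summands are bounded. By Assumption 1, a joint cumulant of them vanishes unless the indices are connected by steps of length at most $2r$. Each cumulant of the sum is therefore $O(n)$. After centering and dividing by $\sqrt n$, the variance is bounded and all higher cumulants tend to zero. Applying the method of moments along subsequences gives $\mathfrak d\to0$. ∎

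**Proof of Theorem 3.** We condition the Poisson version on its size, a device that goes back to Le Cam (1958). Write $\mathbf P$ for the Poisson law and $\mathbf P_n$ for the $n$-node law, and take $p$ finite. We use two comparisons.

First, an event preserved under adding nodes satisfies $\mathbf P_n\leqslant2\mathbf P$, because a Poisson$(n)$ variable is at least $n$ with probability at least $1/2$.

Second, suppose a sampled position falls in $U$ with probability $u<1$, and let $N_U$ count the nodes in $U$. The $\mathbf P_n$-law of $W(U)$ has density

$$\Lambda=\frac{\pi_{n(1-u)}(n-N_U)}{\pi_n(n)}\leqslant C(1-u)^{-1/2} \tag{17}$$

with respect to its $\mathbf P$-law. Here $\pi_\mu$ is the Poisson$(\mu)$ mass function.

*Step 1: localization.* Set $R=n^{1/d}/\log n$, $t=n^{2/(p-2)}$, and $\hat\Psi_x=[\Psi_x^R]_t$. Let $\mathsf E_x$ be the event that a chain from $Q_x$ leaves $B(x,R)$.

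The variables $\hat\Psi_x$ are bounded in $L^p(\mathbf P)$. In case (ii) this is assumed. In case (i), the proof of Lemma A.1 gives $\liminf q(r)=0$, so Assumption 3 and that lemma hold for every $s$. Then $\|\hat\Psi_x\|_p\leqslant\|\Psi_x\|_p+t\mathbf P(\mathsf E_x)^{1/p}\leqslant C$. By (17), the bound also holds under $\mathbf P_n$.

Under $\mathbf P_n$, $\|\Psi_x-[\Psi_x]_t\|_2\leqslant Ct^{1-p/2}=C/n$. Moreover, $[\Psi_x]_t=\hat\Psi_x$ outside $\mathsf E_x$. Hölder's inequality and the first comparison give
$$\mathbf E_n\Big(\sum_x(\Psi_x-\hat\Psi_x)\Big)^2\leqslant C+C\sum_{x,y}\mathbf P(\mathsf E_x\cap\mathsf E_y)^{1-2/p}.$$
Put $\varrho=2+\min\{\|x-y\|,R\}$. By Lemma A.1, (10), and Lemma A.2(b),
$$\mathbf P(\mathsf E_x\cap\mathsf E_y)\leqslant C\min\{R^{-\eta},\ \varrho^{-\kappa}\log^2\varrho\}.$$
Pairs with $\|x-y\|\leqslant R$ contribute $o(n)$, by (5) and dominated convergence. The others contribute $O\big(n^2(R^{-\kappa}\log^2R)^{1-2/p}\big)=o(n)$.

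It therefore suffices to show that $T=n^{-1/2}\sum_x(\hat\Psi_x-\mathbf E\hat\Psi_x)$ has bounded second moment and $\mathfrak d(T)\to0$ under $\mathbf P_n$. The latter forces $\mathbf E_nT\to0$, so the centering is immaterial.

*Step 2: change of measure.* Choose a cube $I$ of small side $\varepsilon$ with $\mathbf P(\tilde\rho_1\in I)>0$. Write $T=T_1+T_2$, where $T_2$ contains the terms with $x$ within distance $\varepsilon n^{1/d}$ of $n^{1/d}I$. For large $n$, $T_2$ depends on a region of sampling probability at most $1/2$. By (16) and (17), $\mathbf E_nT_2^2\leqslant C\varepsilon^d$.

Let $U$ be the union of the cells that do not meet $n^{1/d}I$. Its sampling probability $u_n$ converges to some $u<1$, and $T_1$ is a function of $W(U)$ for large $n$. Put $T_0=(N_U-nu_n)/\sqrt n$. Apply the proof of Theorem 2 to linear combinations of $T_0$ and $T_1$. Every subsequence then has a further subsequence along which $(T_0,T_1)$ converges under $\mathbf P$, with second moments, to a centered Gaussian vector.

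The density $\Lambda$ is bounded, and the local limit theorem for the Poisson distribution gives, uniformly,
$$\Lambda=(1-u)^{-1/2}\exp\{-T_0^2/(2(1-u))\}+o(1).$$
Reweighting a centered Gaussian law by this factor gives another centered Gaussian law. Thus, under $\mathbf P_n$, $T_1$ has bounded second moment and $\mathfrak d(T_1)\to0$. Hence $\mathbf E_nT^2=O(1)$ and $\limsup\mathfrak d(T)\leqslant C\varepsilon^{d/2}$. Let $\varepsilon\to0$. ∎

## C Appendix: Proofs of Sharpness

**Proof of Proposition 3.1.** Take $G=M$, with component signs as in the proof of Theorem 1(b). For (a) and (b), use the statistic from that proof.

(a) On growing lattice boxes centered at zero, link pairs independently with probability $c\|\delta_{ij}\|^{-s}$. Choose $c$ so that expected degrees are at most $1/2$. The expected number of $m$-link paths from a node is at most $2^{-m}$, so $q(r)\to0$ by Proposition 2.1(b). In a large box, a link joins $B(0,r)$ to $B(0,2r)^c$ with probability at least $c'r^{2d-s}$. Apply (15).

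(b) For each integer $t\geqslant2$, take $\lceil t^\kappa\rceil$ disjoint lattice cubes of $t^d$ nodes each, so that $n\sim t^s$. Each node is independently a hub with probability $t^{-s}$. Link two nodes if they share a cube and at least one is a hub. Then (2) holds.

A cube contains a hub with probability $\pi_t\leqslant t^{-\kappa}$, and $\pi_t\sim t^{-\kappa}$. The event $\mathsf H(x,r)$ requires $t>r$, in which case $B(x,3r)$ meets boundedly many cubes. Hence $q(r)\leqslant Cr^{-\kappa}$. Apply (15) to two corners of a cube with $t=r+1$.

(c) In the model of (b), let $\psi_i^n=0$ for isolated nodes, and otherwise let it be $t^{\kappa/p}$ times the sign of $i$'s component. Then $\|\psi_i^n\|_p\leqslant1$. The variable $S_n/t^{d+\kappa/p}$ is a sum of $\lceil t^\kappa\rceil$ independent terms, each equal to $1$ and $-1$ with probability $\pi_t/2$ apiece and to zero otherwise. Its variance tends to one, and it converges to the difference of two independent Poisson$(1/2)$ variables. Finally, $\sigma_n^2\sim t^{2d+2\kappa/p}$, and $2d+2\kappa/p\geqslant s$ exactly when (5) fails. ∎

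**Proof of Theorem 4.** Choose $\lambda>\eta$ with $b(1+\lambda/d)<1$. This is possible because $1+\eta/d=(s-d)/d$. For $k\geqslant k_0$, with $k_0$ a large constant, define
$$w_k=2^{k^2},\qquad t_k=\frac{w_k}{128\,w_{k-1}}=2^{2k-8},\qquad m_k=t_k^d,\qquad u_k=\lceil w_k^\lambda\rceil,\qquad \ell_k=u_{k+1}m_{k+1}.$$
Constants in $O(k)$ depend only on $d,s,\lambda$. A *$k$-path* is a self-avoiding nearest-neighbor path in $w_k\mathbb Z^d$, and its edges are *$k$-arcs*. Vertex-disjoint $k$-paths are at least $w_k$ apart as curves.

*Step 1: refining a path.* Let $h=w_k/32$. Along a $k$-path we draw three *lanes* at mutual distance at least $h$.

For $d=2$, use the path and its left and right parallels at distance $h$, lengthening or shortening edges at turns so that they meet. For $d\geqslant3$, use its translates by $-h\mathbf 1$, $0$, and $h\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. A point on a translate has at least $d-1$ coordinates congruent to its offset modulo $w_k$. Two points share such a coordinate index, which gives the separation.

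Each lane has one straight piece per arc, with length in $[w_k-2h,w_k+2h]$. At the middle of each piece, place a cube of $t_k^d$ points of $w_{k-1}\mathbb Z^d$ with one side along the piece. Replace that side by a path through all points of the cube with the same endpoints. Such a path exists because $t_k$ is even: traverse successive cross-sections by one fixed snake path, alternately forward and backward.

The cubes have diameter below $h/4$, so we obtain three disjoint $(k-1)$-paths, called *strands*. The arcs replacing a $k$-arc *descend* from it and lie within $w_k/16$ of it. In each strand they number between $m_k+119t_k$ and $m_k+135t_k\leqslant(1+2^{-k})m_k$.

*Step 2: the positions.* Fix $\bar k>k_0$. Start from one arc at a level far above $\bar k$, and refine repeatedly down to level $\bar k$, keeping one strand each time. Retain $\ell_{\bar k}$ consecutive arcs. They form the only *$\bar k$-segment*.

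Given a $k$-segment with $k>k_0$, divide it into consecutive *stretches* of between $u_k$ and $2u_k$ arcs. Refine it into strands numbered $0,1,2$. For each stretch $j$ except the last, delete the last arc over that stretch from strand $j\bmod3$. The resulting paths are $(k-1)$-segments, the *children* of the given segment.

Each child spans one to three stretches. Each stretch is spanned by three children, and consecutive stretches share two of them. By induction, distinct $k$-segments are vertex-disjoint, and each has between $\ell_k$ and $12\ell_k$ arcs. In particular, each has $2^{O(k)}$ children.

Place a node at the initial vertex of each arc of each $k_0$-segment, and set $w=w_{k_0}$. A node belongs to the segments from which it descends. The nodes descending from a $k$-arc lie within $w_k/8$ of it. Their number is in $[\mu_k,2\mu_k]$, where

$$\mu_k=\prod_{j=k_0+1}^k3m_j\geqslant(w_k/w)^d\,2^{-O(k)}. \tag{18}$$

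The total number of nodes $n$ tends to infinity with $\bar k$.

*Step 3: diversity.* A run of $N$ consecutive $(j-1)$-arcs descends from at most $N/m_j+2$ consecutive $j$-arcs. So a $k$-segment descends from at most $12\ell_k/(m_{k+1}\cdots m_j)+4$ consecutive $j$-arcs. Take the least $j$ with $m_{k+1}\cdots m_j\geqslant\ell_k$. The starting level in Step 2 is chosen above this $j$ for all $k\leqslant\bar k$. Since
$$m_{k+1}\cdots m_j=2^{d(j^2-k^2)-7d(j-k)},\qquad \ell_k=2^{\lambda k^2+O(k)},$$
we have $j^2\leqslant(1+\lambda/d)k^2+O(k)$. The nodes of a $k$-segment therefore have diameter at most
$$17w_j\leqslant L_k:=2^{(1+\lambda/d)k^2+Ck}.$$

Nodes in different $k$-segments are at least $3w_k/4$ apart. Given two nodes, let $k$ be the highest level at which their segments differ. Their distance is at most $L_{k+1}$. Every sequence of nodes joining them has a step of length at least $3w_k/4\geqslant cL_{k+1}^b$, because $b(1+\lambda/d)<1$. If instead they share a $k_0$-segment, their distance is at most $L_{k_0}$ and some step has length at least one. Hence the positions are $\gamma$-diverse for $\gamma(r)=cr^b$, with $c$ independent of $\bar k$.

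*Step 4: a giant component of $M$.* We use a renormalization in the style of Newman and Schulman (1986). Every $k_0$-segment is *good*, and its *core* is its full node set. This set is connected in $M$, because links of length $w$ are always feasible.

A $k$-segment is good if at most one child is bad and a feasible link joins the cores of any two good children that share a stretch. Its core is the union of the cores of its good children. The core is connected, since consecutive stretches share a good child.

A child has at most $12u_k\mu_k$ nodes, and its parent has at least $\ell_k\mu_k\geqslant u_km_{k+1}\mu_k$. So the fraction of a good segment's nodes outside its core is at most $12\sum_{j>k_0}m_j^{-1}$. For large $k_0$ this is at most $1/288$.

Consider two good children sharing a stretch. Each has at least $\mu_k/3$ nodes descending from each arc of the stretch, and at most $u_k\mu_k/24$ nodes outside its core. For each child, at most $u_k/4$ of these arcs therefore have fewer than $\mu_k/6$ core descendants. Thus at least $u_k/2$ arcs have $\mu_k/6$ or more descendants in each core.

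Descendants of one arc are within $2w_k$ of each other, and links between the two children are independent of the links inside them. Conditionally on the latter, (18) shows that the expected number of feasible links between the cores is at least
$$\frac{u_k}2\Big(\frac{\mu_k}6\Big)^2\Big(\frac{w}{2w_k}\Big)^s\geqslant2^{(\lambda-\eta)k^2-O(k)}\geqslant2^k$$
for large $k_0$. The conditional probability that there is no such link is at most $e^{-2^k}$.

Let $\varepsilon_k$ be the largest probability that a $k$-segment is bad. Different children are independent, so
$$\varepsilon_{k_0}=0,\qquad\varepsilon_k\leqslant2^{O(k)}\big(\varepsilon_{k-1}^2+e^{-2^k}\big).$$
For large $k_0$, induction gives $\varepsilon_k\leqslant2^{-k^2}$.

Hence, with probability at least $1/2$, $M$ has a component with at least $n/2$ nodes. On this event, that component's coin contributes at least $1/16$ to the conditional variance, given $M$, of the share of linked nodes. The unconditional variance is therefore at least $1/32$. ∎

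## References

Boucher, V. and I. Mourifié, "My Friend Far, Far Away: A Random Field Approach to Exponential Random Graph Models," *Econometrics Journal*, 2017, *20*.

Can, V. H. and K. D. Trinh, "Random Connection Models in the Thermodynamic Regime: Central Limit Theorems for Add-One Cost Stabilizing Functionals," *Electronic Journal of Probability*, 2022, *27*.

Davydov, Y., "Convergence of Distributions Generated by Stationary Stochastic Processes," *Theory of Probability and Its Applications*, 1968, *13*.

Gao, W. Y. and M. Li, "Single-Network Finite-Sample Inference in Strategic Network Formation Models," arXiv:2607.27505, 2026.

Gouéré, J.-B., "Subcritical Regimes in the Poisson Boolean Model of Continuum Percolation," *Annals of Probability*, 2008, *36*.

Häggström, O., "Coloring Percolation Clusters at Random," *Stochastic Processes and their Applications*, 2001, *96*.

Jacob, E., B. Jahnel, and L. Lüchtrath, "Subcritical Annulus Crossing in Spatial Random Graphs," arXiv:2411.10333, 2024.

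Jacob, E., C. Kerriou, A. Linker, and P. Mörters, "Crossing Probabilities in Geometric Inhomogeneous Random Graphs," arXiv:2509.23496, 2025.

Kuersteiner, G., "Limit Theorems for Data with Network Structure," *working paper*, 2019.

Last, G., F. Nestmann, and M. Schulte, "The Random Connection Model and Functions of Edge-Marked Poisson Processes: Second Order Properties and Normal Approximation," *Annals of Applied Probability*, 2021, *31*.

Le Cam, L., "Un théorème sur la division d'un intervalle par des points pris au hasard," *Publications de l'Institut de Statistique de l'Université de Paris*, 1958, *7*.

Leung, M., "A Random-Field Approach to Inference in Large Models of Network Formation," *working paper*, 2015.

Leung, M., "A Weak Law for Moments of Pairwise Stable Networks," *Journal of Econometrics*, 2019, *210*.

Leung, M. and H. R. Moon, "Normal Approximation in Large Network Models," arXiv:1904.11060, version of March 2026.

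Menzel, K., "Central Limit Theory for Models of Strategic Network Formation," arXiv:2111.01678, 2021.

Newman, C. and L. Schulman, "One Dimensional $1/|j-i|^s$ Percolation Models: The Existence of a Transition for $s\leqslant2$," *Communications in Mathematical Physics*, 1986, *104*.

Penrose, M., *Random Geometric Graphs*, Oxford University Press, 2003.
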